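# Optimal schedules of institutional incentives in finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that rewards cooperators or punishes defectors can let the size of its incentive depend on the current number of cooperators. In the finite-population model of Duong and Han, the long-run frequency of cooperation depends only on the sum of these incentives over the population states, whereas the cost depends on where they are placed. We ask for the cheapest placement.

For the stationary cost, we solve this problem exactly for every population size $N$, intensity of selection and target frequency. We prove that optimally placed punishment is always strictly cheaper than optimally placed reward, which is false for constant incentives. For the cost function of Duong and Han, we obtain the exact minimum at target $1/2$ and show that any fixed higher target adds only an exponentially small amount. The minimum has order $N$ for punishment and $N^2$ for reward, against $N^2\log N$ for constant incentives, and we determine the leading constants. In a large population the optimal institution does nothing until cooperators exceed an explicit fraction. If both incentives are available, there is a phase transition: below an explicit intensity of selection, reward is never used.

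**Key words**: institutional incentives, state-dependent control, Fermi process, reward and punishment, evolution of cooperation.

## 1 Introduction

Institutional reward and punishment can sustain cooperation among self-interested individuals, but both have to be paid for. Their costs vary in opposite ways with the state of the population. Reward is cheap when few cooperate, and punishment is cheap when few defect (Oliver, 1980). This observation underlies the "first carrot, then stick" policy of Chen et al. (2015).

Duong and Han (2021) analysed these costs rigorously in a well-mixed population of size $N$ under stochastic imitation. Their institution chooses one per-capita incentive $\theta$ and applies it in every state. They showed that the expected cost has order $\theta N^2\log N$. They also showed that reward is cheaper than punishment exactly when $\theta$ is smaller than the payoff disadvantage of cooperators. Later work treats hybrid incentives (Duong et al., 2022), general games with a stationary version of the cost (Duong et al., 2025), and social welfare (Nguyen et al., 2026), again with a constant $\theta$.

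State-dependent investment was considered by Han and Tran-Thanh (2018). They studied numerically the schemes that pay a fixed amount while the number of cooperators is at most a threshold. Duong et al. (2024) analysed the reward scheme with threshold one, and other thresholds mainly by computation. For deterministic dynamics in infinite populations, optimal control gives the cheapest way to steer between two given states (Wang et al., 2019, 2023). There, the choice between reward and punishment depends on the initial state. To our knowledge, the optimum over all state-dependent incentives in a finite population has not been determined.

Our question comes from a feature of the model of Duong and Han. If the incentive is $\theta_i$ when $i$ individuals cooperate, the frequency of cooperation depends only on $\theta_1+\dots+\theta_{N-1}$. A target frequency fixes this total and leaves its distribution free. *Where should the total be placed, and which incentive is cheaper once each is placed optimally?* We answer both questions. The optimal rule intervenes when cooperators are common, which is the reverse of the threshold schemes above.

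We use two established ideas. One is Lagrangian duality for constrained Markov decision processes, including randomisation in a single state (Beutler and Ross, 1985; Altman, 1999). The other is the reduction of a birth–death control problem to a recursion for value differences (George and Harrison, 2001). The main new ingredient is an exchange inequality for the maps in this recursion. All the arguments we need are given in full.

Section 2 describes the model and Section 3 states the results. Section 4 contains examples, and Section 5 discusses scope and open questions. The proofs are in the Supplementary Information.

## 2 Materials and Methods

### 2.1 Cooperation dilemmas

Let $N\ge3$, and let $S_i$ be the state with $i$ cooperators and $N-i$ defectors. We assume that a cooperator's payoff minus a defector's payoff is a number $\delta<0$ independent of $i$. As computed by Duong and Han (2021), this holds in the Donation Game (benefit $b$, cost $c$) and in the Public Goods Game (group size $n$, multiplier $r<n$, contribution $c$), with

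$$\delta=-\Big(c+\frac b{N-1}\Big)\qquad\text{and}\qquad \delta=-c\Big(1-\frac{r(N-n)}{n(N-1)}\Big),$$

respectively. Strategies spread by the Fermi rule (Traulsen et al., 2006) with intensity of selection $\beta>0$. We write

$$s=-\beta\delta>0,\qquad p(t)=\frac1{1+e^{s-t}},\qquad q(t)=1-p(t).$$

### 2.2 Schedules of reward and punishment

A *schedule* assigns to each state $S_i$, $1\le i\le N-1$, a finitely supported probability distribution on $[0,\infty)$. At each time step in $S_i$, the institution draws a fresh $\theta$ from this distribution and raises the payoff difference to $\delta+\theta$. A *deterministic* schedule is a vector $(\theta_1,\dots,\theta_{N-1})$. We often use the scaled incentive $t=\beta\theta$.

Let $\bar t_i,p_i,q_i$ be the means of $t,p(t),q(t)$ in $S_i$. In one time step the population moves to $S_{i+1}$ with probability $p_i\,i(N-i)/N^2$, and to $S_{i-1}$ with probability $q_i\,i(N-i)/N^2$. The states $S_0$ and $S_N$ are absorbing.

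#### 2.2.1 Cooperation frequency

Put $\pi_0=1$ and $\pi_i=\prod_{j\le i}p_j/q_j$. A single cooperator and a single defector fix with probabilities

$$\rho_{D,C}=\Big(\sum_{j=0}^{N-1}\pi_j^{-1}\Big)^{-1},\qquad \rho_{C,D}=\rho_{D,C}/\pi_{N-1}.$$

When mutations are rare (Fudenberg and Imhof, 2006), the frequency of cooperation is

$$f=\frac{\rho_{D,C}}{\rho_{D,C}+\rho_{C,D}}=\frac{\pi_{N-1}}{1+\pi_{N-1}}. \tag{1}$$

For a deterministic schedule, $\log\pi_{N-1}=\beta\sum_i(\theta_i+\delta)$. Without incentives, $f$ equals $\omega_0:=(1+e^{(N-1)s})^{-1}$.

#### 2.2.2 Cost of a schedule

One time step in $S_i$ costs $i\theta$ for reward and $(N-i)\theta$ for punishment. The hybrid incentive uses the cheaper of the two and costs $\min\{i/\eta,\,N-i\}\,\theta$, where $\eta>0$ is the efficiency of reward relative to punishment.

Let $\nu_{ki}$ be the expected number of visits to $S_i$, starting from $S_k$, of the jump chain with up and down probabilities $p_i,q_i$. Each visit lasts $N^2/(i(N-i))$ time steps on average. The expected spending from $S_k$ until absorption is therefore

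$$W_k=\frac1\beta\sum_{i=1}^{N-1}\nu_{ki}w_i\bar t_i,\qquad 
w_i=\begin{cases}N^2/(N-i)&\text{(reward)},\\ N^2/i&\text{(punishment)},\\ N^2/\max\{\eta(N-i),\,i\}&\text{(hybrid)}.\end{cases} \tag{2}$$

We consider two cost functions:

$$E=\tfrac12(W_1+W_{N-1}),\qquad J=(1-f)W_1+fW_{N-1}.$$

The first is that of Duong and Han (2021). The second, the *stationary cost*, is the long-run spending per mutation (Duong et al., 2024, 2025).

#### 2.2.3 Optimization problems

For a target $\omega\in(\omega_0,1)$, let $E^{\min}(\omega)$ and $J^{\min}(\omega)$ be the infima of $E$ and $J$ over all schedules with $f\ge\omega$. Subscripts $r,p,h$ indicate reward, punishment and hybrid incentives. Statements without a subscript apply to all three.

## 3 Main results

The solution is expressed through one function of one variable. For $y,t\ge0$, let

$$G(y,t)=t+(t+y)e^{s-t},\qquad \phi(y)=\min_{t\ge0}G(y,t),\qquad y_c=\min_{t>0}\frac{t(e^{-s}+e^{-t})}{1-e^{-t}}.$$

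For $y\ge y_c$, let $T(y)$ be the unique root $t>s$ of $1-t+e^{t-s}=y$. Lemma S1 shows that these objects are well defined.

Put $\Phi_w(d)=w\,\phi(d/w)$. Given $d>0$, define

$$d_0=d,\qquad y_i=\frac{d_{i-1}}{w_i},\qquad d_i=\Phi_{w_i}(d_{i-1})\quad(1\le i\le N-1),\qquad \Psi(d)=d_{N-1}. \tag{3}$$

**Theorem 3.1** (Exact solution in finite populations). *Let $N\ge3$, $\beta>0$ and $\omega_0<\omega<1$.*

1. *(minimal cost) The function $\Psi$ is concave, and*
$$J^{\min}(\omega)=\frac1\beta\max_{d>0}\big\{\omega\Psi(d)-(1-\omega)d\big\}. \tag{4}$$

2. *(optimal schedules) Fix a maximiser $d$. A schedule is optimal for $J$ if and only if $f=\omega$ and, in every state $S_i$,*
$$\beta\theta=\begin{cases}0&\text{if }y_i<y_c,\\ 0\text{ or }T(y_c)&\text{if }y_i=y_c,\\ T(y_i)&\text{if }y_i>y_c.\end{cases} \tag{5}$$
*There is an optimal schedule that randomises in at most one state.*

3. *(shape) Every non-zero incentive in an optimal schedule exceeds $-\delta$. For reward and for punishment, the states in which incentives are used form an interval. For punishment, this interval ends at $S_{N-1}$.*

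4. *(the cost $E$) We have $E^{\min}(1/2)=J^{\min}(1/2)$, with the same optimal schedules.*

The constant incentive that gives $f=\omega$ makes reward cheaper than punishment when $\omega<1/2$, and equally expensive when $\omega=1/2$. Optimal placement removes this dependence on the target.

**Theorem 3.2** (Punishment is always cheaper). *For all $N\ge3$, $\beta>0$ and $\omega_0<\omega<1$,*

$$J_p^{\min}(\omega)<J_r^{\min}(\omega).$$

*In particular, $E_p^{\min}(1/2)<E_r^{\min}(1/2)$.*

We now let $N\to\infty$ with $\beta$, $\eta$ and $\omega\in(0,1)$ fixed. We assume that $\delta=\delta(N)$ tends to a limit $\delta_\infty<0$, as it does in both games. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $N$.

Let $x_*$ be the positive root of

$$\sinh x_*-x_*=s,$$

and put

$$\theta_*=\frac{\sinh x_*}{\beta},\qquad y_*=1+\cosh x_*,\qquad z_*=\frac{x_*}{\sinh x_*},$$

$$\kappa=\lim_{k\to\infty}\Phi_1\circ\Phi_{1/2}\circ\dots\circ\Phi_{1/k}\,(y_*/k).$$

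All of these are evaluated at $s=-\beta\delta(N)$. Finally, let

$$\Lambda_N=\begin{cases}y_*N&\text{(punishment and hybrid)},\\ \kappa N^2&\text{(reward)}.\end{cases}$$

**Theorem 3.3** (Asymptotic limits of the minimal costs).

1. *(stationary cost) $J^{\min}(\omega)=\omega\Lambda_N/\beta+O(1)$.*

2. *(higher targets are almost free) If $\omega\ge1/2$, some deterministic schedule with $f\ge\omega$ satisfies*
$$E\le E^{\min}(1/2)+N^Ce^{-sz_*N}. \tag{6}$$
*Hence $0\le E^{\min}(\omega)-E^{\min}(1/2)\le N^Ce^{-sz_*N}$, and $E^{\min}(\omega)=\Lambda_N/(2\beta)+O(1)$.*

3. *(all targets) For every $\omega\in(0,1)$, $E^{\min}(\omega)\sim\Lambda_N/(2\beta)$.*

4. *(weak and strong selection) With $\mu=\min_{k\in\mathbb N,\,k\ge1}e^{s(k-1)}/k$, we have $(2+s)\mu\le\kappa\le y_*\mu$. Consequently, for fixed $\delta$,*
$$\lim_{\beta\to0}\frac\kappa{2\beta}=e|\delta|,\qquad \lim_{\beta\to\infty}\frac\kappa{2\beta}=\frac{|\delta|}2.$$

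For comparison, Duong and Han (2021, Theorem 3.1) prove that a constant reward or punishment $\theta$ has $E\ge\frac12\theta N^2\sum_{j<N}1/j$. Meeting the target with a constant incentive thus costs at least $(\frac12+o(1))|\delta|N^2\log N$. Optimal placement saves a factor of order $N\log N$ for punishment and $\log N$ for reward.

**Theorem 3.4** (Intervention threshold and phase transition).

1. *(threshold for $J$) There are an integer $m=z_*N+O(\log N)$ and a constant $\varrho<1$ with the following property. Every schedule optimal for $J$ has $\theta=0$ in $S_i$ for $i<m$, and*
$$|\theta-\theta_*|\le C\Big(\varrho^{\,i-m}+\frac1{N-i}\Big)\quad\text{in }S_i\text{ for }i\ge m.$$

2. *(threshold for $E$) Let $\omega\ge1/2$ and $\varepsilon>0$. Consider deterministic schedules with $f\ge\omega$ that satisfy (6), for instance the cheapest deterministic ones. Then $\theta_i$ is exponentially small in $N$, uniformly for $i/N\le z_*-\varepsilon$. Moreover, $\theta_i-\theta_*\to0$ uniformly for $z_*+\varepsilon\le i/N\le1-\varepsilon$.*

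3. *(phase transition) Let $x_\eta>0$ solve $\sinh x=(1+1/\eta)x$, and put*
$$\beta_c=\frac{x_\eta}{\eta|\delta_\infty|}.$$
*For large $N$, every hybrid schedule optimal for $J$ behaves as follows.*
   - *If $\beta<\beta_c$, it never rewards, and $J_h^{\min}(\omega)=J_p^{\min}(\omega)$.*
   - *If $\beta>\beta_c$, it rewards in $\big(\frac\eta{1+\eta}-z_*\big)N+O(\log N)$ states, a positive fraction of all states.*

For equally efficient incentives, $\beta_c\approx2.177/|\delta_\infty|$. By part 2, the same transition occurs for $E$ when $\omega\geq1/2$, with exponentially small rewards in place of none.

Theorem 3.1 and its proof give the following procedure.

**Algorithm 3.5** (Finding an optimal schedule).

**Inputs**: $N$, $\beta$, $\delta$, $\omega$ and the type of incentive.

1. Compute $s$, $y_c$ and the weights in (2).
2. For a trial value $d$, run (3). Let $t_i^-\le t_i^+$ be the smallest and largest values allowed by (5), and put $\Sigma^\pm(d)=\sum_i(t_i^\pm-s)$.
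3. Both sums are non-decreasing in $d$. Locate by bisection a $d$ with $\Sigma^-(d)\le\log\frac\omega{1-\omega}\le\Sigma^+(d)$.
4. Start from $\theta_i=t_i^-/\beta$. In the states with $y_i=y_c$, one at a time, shift probability from $0$ to $T(y_c)/\beta$ until $f=\omega$.

**Output**: a schedule optimal for $J$, and its cost (4).

## 4 Explicit computations

The rounded values in this section are illustrative, and no proof depends on them.

**Example 4.1** ($N=3$). Take $\beta=1$, $\delta=-1$ and $\omega=1/2$, so that $y_c\approx1.141$. The constant incentive $\theta=1$ costs $13.5$ as either reward or punishment.

For punishment, the maximiser in (4) has $y_1=(e-1)/(2e)<y_c$ and $y_2=e-1>y_c$. The optimal schedule is $(\theta_1,\theta_2)=(0,2)$, at cost $\frac92(1+e^{-1})\approx6.16$.

For reward, the maximiser has $y_1=y_c$. The institution pays about $1.49$ with probability about $0.06$ in $S_1$, and about $1.89$ in $S_2$. The cost is about $12.3$.

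**Example 4.2** (Large populations). For punishment with $\delta=-1$, Theorems 3.3 and 3.4 give the following values.

| $\beta$ | threshold $z_*$ | incentive $\theta_*$ | $\lim E_p^{\min}/N$ |
|---|---|---|---|
| 0.1 | 0.893 | 9.34 | 11.84 |
| 1 | 0.634 | 2.73 | 1.95 |
| 10 | 0.247 | 1.33 | 0.72 |

**Example 4.3** (A nearly optimal schedule that acts sooner). Under the optimal schedules both fixation probabilities are exponentially small. This can be avoided at bounded extra cost. Punish with $\theta_*$ when $i\ge m:=\lceil3s^{-1}\log N\rceil$, and do nothing otherwise. Then $\pi_{m-1}$ and $\rho_{D,C}$ have order $N^{-3}$, while $1-f=e^{-x_*N+O(\log N)}$.

A state $S_i$ with $i\ge m$ is reached from $S_1$ with probability at most $\pi_{m-1}$. Each visit to it is the last with probability at least $p_i-q_i=\tanh(x_*/2)$. Hence $W_1=O(N^{-1}\log N)$. By identity (S3) below,

$$W_{N-1}\le\theta_*(1+e^{-x_*})\sum_{i\geq m}e^{-x_*(N-1-i)}\frac{N^2}i=\theta_*\coth(x_*/2)\,N+O(1)=\frac{y_*N}\beta+O(1). \tag{7}$$

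So this single schedule is within $O(1)$ of $E_p^{\min}(\omega)$ for every fixed $\omega\ge1/2$.

## 5 Discussion

A constant incentive spends heavily on long excursions through mixed populations. An optimal schedule makes both homogeneous states stable, so that almost every mutant lineage is short. It leaves rare cooperators unsupported and suppresses rare defectors. Near $S_N$, punishment is applied to a few individuals while reward is paid to almost all, which explains the factor $N$ between their costs. The threshold has a simple form: since $1-z_*=|\delta|/\theta_*$, the institution stops intervening when the fraction of defectors exceeds $|\delta|/\theta_*$.

Two qualifications apply. First, the saving in order of magnitude concerns $E$. For $J$, the computation in (7) shows that the constant punishment $\theta_*$ costs $y_*N/\beta+O(1)$. Theorem 3.3 then shows that the best possible improvement is asymptotically the factor $\omega$. Second, the transition at $\beta_c$ concerns the form of the optimal policy. Above $\beta_c$ the policy is inaction, then carrot, then stick, but the carrot saves only $O(1)$ in $J$.

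For $E$ with $\omega\ne1/2$, our results are asymptotic. We do not know whether Theorem 3.2 holds for this cost at every finite $N$, and we have not determined its optimal schedules for $\omega<1/2$. Frequent mutation and structured populations also remain open.

---

# Supplementary Information

## 1 Detailed computations: finite populations

### 1.1 The function $\phi$

**Lemma S1.** *The minimum defining $y_c$ is attained and positive. The minimisers of $G(y,\cdot)$ are $0$ for $y<y_c$, both $0$ and $\tau:=T(y_c)>s$ for $y=y_c$, and $T(y)$ for $y>y_c$. Moreover:*

*(a) $\phi$ is concave and strictly increasing, and $\phi(y)=e^sy$ on $[0,y_c]$. For $y>y_c$, writing $T=T(y)$,*

$$\phi(y)=1+T+e^{s-T},\qquad \phi'(y)=e^{s-T}\le\varrho:=e^{s-\tau}<1,\qquad T'(y)=\frac1{e^{T-s}-1}.$$

*(b) The function $\gamma(y)=\phi(y)-y\phi'(y)$ is non-decreasing. It equals $0$ for $y<y_c$ and $T(1+e^{s-T})$ for $y>y_c$.*

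*(c) The ratio $\psi(y)=\phi(y)/y$ equals $e^s$ on $(0,y_c]$ and decreases strictly to $0$ on $[y_c,\infty)$. The only positive fixed point of $\phi$ is $y_*$. It satisfies $y_*>y_c$ and $T(y_*)=t_*:=s+x_*=\beta\theta_*$.*

*Proof.* The quotient defining $y_c$ is positive and tends to infinity as $t\to\infty$. Near $0$ it equals $1+e^{-s}-\frac12(1-e^{-s})t+O(t^2)$. It therefore attains a positive minimum at some $t>0$.

For $t>0$, the difference $G(y,t)-G(y,0)$ has the sign of this quotient minus $y$. So $0$ is the only minimiser when $y<y_c$, ties with a positive minimiser when $y=y_c$, and is not a minimiser when $y>y_c$.

Next, $\partial_tG=e^{s-t}(Y(t)-y)$, where $Y(t)=1-t+e^{t-s}$ decreases strictly on $[0,s]$ and increases strictly on $[s,\infty)$. At a positive minimiser, $Y-y$ must change sign from negative to positive. That minimiser is therefore the unique root $T(y)>s$.

As a minimum of strictly increasing affine functions of $y$, $\phi$ is concave and strictly increasing. The formulas in (a) and (b) follow by substituting $y=Y(T)$ and differentiating. Concavity makes $\gamma$ non-decreasing.

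For (c), note that $\psi'=-\gamma/y^2$ and that $\phi(y)\le G(y,\log y)=O(\log y)$ for large $y$. Thus $\psi=1$ at exactly one point, which exceeds $y_c$. With $x=T-s$, the fixed point equation is $1-T+e^x=1+T+e^{-x}$, that is, $\sinh x=x+s$. Averaging its two sides gives the value $1+\cosh x_*$. ∎

### 1.2 An identity for the cost

Fix any $d>0$, define $d_i,y_i$ by (3), and put $V=d_0+\dots+d_{N-1}$. For any schedule, let

$$\Delta_i=w_i\bar t_i+q_id_{i-1}-p_id_i.$$

Since $p(t)G(y,t)=t+q(t)y$, the number $\Delta_i$ is the mean in $S_i$ of

$$w_i\,p(t)\,\big[G(y_i,t)-\phi(y_i)\big].$$

Hence $\Delta_i\ge0$, with equality exactly when (5) holds in $S_i$.

**Lemma S2.** *Every schedule satisfies*

$$\beta W_1=\rho_{D,C}V-d+\sum_i\nu_{1i}\Delta_i, \tag{S1}$$

$$\beta W_{N-1}=\Psi(d)-\rho_{C,D}V+\sum_i\nu_{N-1,i}\Delta_i, \tag{S2}$$

$$\nu_{1i}+\pi_{N-1}\nu_{N-1,i}=\pi_{i-1}+\pi_i. \tag{S3}$$

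*Proof.* Let $h(i)=d_0+\dots+d_{i-1}$, so that $h(0)=0$ and $h(N)=V$. A jump from $S_i$ changes $h$ on average by $p_id_i-q_id_{i-1}=w_i\bar t_i-\Delta_i$. The expected total change from $S_k$ until absorption is therefore $\beta W_k-\sum_i\nu_{ki}\Delta_i$. This change equals $\rho_{D,C}V-d_0$ for $k=1$, and $(1-\rho_{C,D})V-(V-d_{N-1})$ for $k=N-1$. This proves (S1) and (S2).

Let $Q$ be the transition matrix of the jump chain on the transient states, so that $(\nu_{ki})=(I-Q)^{-1}$. The row vector $a$ with $a_i=\pi_{i-1}+\pi_i$ satisfies $a_ip_i=\pi_i$ and $a_iq_i=\pi_{i-1}$. Hence $a(I-Q)=(1,0,\dots,0,\pi_{N-1})$, which gives (S3). ∎

By (1), $(1-f)\rho_{D,C}=f\rho_{C,D}$. The terms containing $V$ therefore cancel in $J$, and we obtain

$$\beta J=f\Psi(d)-(1-f)d+\sum_i\big((1-f)\nu_{1i}+f\nu_{N-1,i}\big)\Delta_i, \tag{S4}$$

$$2\beta E=\Psi(d)-d+(\rho_{D,C}-\rho_{C,D})V+\sum_i(\nu_{1i}+\nu_{N-1,i})\Delta_i. \tag{S5}$$

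### 1.3 The exact solution

*Proof of Theorem 3.1.* As a composition of increasing concave maps, $\Psi$ is increasing and concave. It equals $e^{(N-1)s}d$ near $0$ and is $o(d)$ at infinity. The condition $\omega>\omega_0$ means that $\omega e^{(N-1)s}>1-\omega$. So the maximum in (4) is attained at some $d>0$, where the one-sided derivatives satisfy

$$\Psi'_+(d)\le\frac{1-\omega}\omega\le\Psi'_-(d).$$

By (S4), every schedule with $f\ge\omega$ has $\beta J\ge\omega\Psi(d)-(1-\omega)d$. All the $\nu_{ki}$ are positive, so equality holds exactly when $f=\omega$ and (5) holds in every state.

To construct such a schedule, let $t_i^-\le t_i^+$ be the extreme values allowed by (5). The one-sided chain rule gives $\Psi'_\pm(d)=\prod_ie^{s-t_i^\pm}$. This is the value of $1/\pi_{N-1}$ for the deterministic schedule $t^\pm$. Thus $t^-$ has $f\le\omega$ and $t^+$ has $f\ge\omega$. Pass from $t^-$ to $t^+$ by shifting probability from $0$ to $\tau$ in one state at a time. Condition (5) is preserved and $f$ varies continuously, so at some point $f=\omega$. This proves parts 1 and 2.

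Part 4 follows in the same way from (S5), because $f\ge1/2$ is equivalent to $\rho_{D,C}\ge\rho_{C,D}$.

For part 3, non-zero incentives satisfy $\beta\theta\ge\tau>s$. Write (3) as

$$y_{i+1}=\lambda_i\phi(y_i),\qquad \lambda_i=\frac{w_i}{w_{i+1}}. \tag{S6}$$

We have $\lambda_i=1-1/(N-i)$ for reward and $\lambda_i=1+1/i$ for punishment. Both decrease strictly in $i$, so $y_{i+1}\le y_i$ implies $y_{i+2}<y_{i+1}$. Consequently $y_j>\min\{y_i,y_k\}$ whenever $i<j<k$, and the states in use form an interval. For punishment, $y_i\ge y_c$ implies $y_{i+1}>e^sy_c>y_c$, so the interval ends at $N-1$. ∎

### 1.4 The comparison of reward and punishment

Reward and punishment have the same weights $w_i$ in opposite orders. The next lemma describes the effect of exchanging two neighbouring weights.

**Lemma S3** (Exchange inequality). *For $\lambda>1$ and $y>0$,*

$$A:=\phi\big(\lambda\phi(y/\lambda)\big)\ \le\ B:=\lambda\phi\big(\phi(y)/\lambda\big).$$

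*The inequality is strict if $y>e^{-s}y_c$.*

*Proof.* Put $u=y/\lambda$, $v=\phi(y)/\lambda$ and $\zeta=\lambda\phi(u)=y\psi(u)$. Then

$$A=\phi(\zeta)=y\,\psi(u)\psi(\zeta),\qquad B=y\,\psi(y)\psi(v).$$

For fixed $y$, both are continuous and piecewise smooth in $\lambda\ge1$, and they agree at $\lambda=1$. Outside a finite set of values of $\lambda$,

$$\partial_\lambda B=\gamma(v),\qquad \partial_\lambda A=\begin{cases}0&\text{if }u<y_c,\\ \phi'(\zeta)\gamma(u)&\text{if }u>y_c.\end{cases}$$

If $u>y_c$ then $\zeta>y_c$. Hence $\partial_\lambda A\le\varrho\,\gamma(u)$ in both cases.

*Case 1: $y\le y_*$.* Here $v\ge u$ for every $\lambda$, so $\partial_\lambda(B-A)\ge(1-\varrho)\gamma(v)\ge0$. If $y>e^{-s}y_c$, then $\phi(y)>y_c$. In that case $\gamma(v)>0$ for $\lambda$ near $1$, and the inequality is strict.

*Case 2: $y>y_*$ and $v\le y_*$.* Now $v<u$.

- If $u>y_*$, then $\zeta<y$, and $A<\phi(y)\le\phi(y)\psi(v)=B$.
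- If $u\le y_*$, then $\zeta\ge y$, so $\psi(\zeta)\le\psi(y)$. Also $\psi(u)\le\psi(v)$. The first of these inequalities is strict when $u<y_*$, and the second when $u=y_*$. Thus $A<B$.

*Case 3: $v>y_*$.* Then $y,u,v,\zeta$ all exceed $y_*$, and $v<u$. These conditions persist when $\lambda$ is decreased to $1$ with $y$ fixed.

Suppose first that $s\ge1$, so that $T>1$ everywhere. Since $\gamma(u)\le\phi(u)\le\zeta$,

$$\partial_\lambda A\le\zeta\phi'(\zeta)=1+(1-T(\zeta))e^{s-T(\zeta)}<1<\gamma(v)=\partial_\lambda B.$$

Integrating from $\lambda=1$ gives $A<B$.

Suppose now that $s<1$. We compare the derivatives in $y$:

$$\partial_yA=e^{2s-T(u)-T(\zeta)},\qquad \partial_yB=e^{2s-T(y)-T(v)}.$$

Let $D=T(u)+T(\zeta)-T(y)-T(v)$. It vanishes at $\lambda=1$, and

$$\lambda\,\partial_\lambda D=K(v)-K(u)+\frac{\gamma(u)}{\phi(u)}K(\zeta),$$

where

$$K(\xi):=\xi T'(\xi)=1+\frac{2-T(\xi)}{e^{T(\xi)-s}-1}>0.$$

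If $T(u)\le2$, then $K(v)\ge K(u)$, because $(2-t)/(e^{t-s}-1)$ decreases on $(s,2]$. So $\partial_\lambda D\geq0$.

If $T(u)>2$, then $K(u)<1$, and Lemma S1 gives

$$\frac{\gamma(u)}{\phi(u)}\ge\frac{T(u)}{1+T(u)}>\frac23.$$

Moreover $K\ge1-1/e$ everywhere, since for $t>2$ we have $e^{t-s}-1>e^{t-1}-1\ge e(t-1)-1>e(t-2)$. Therefore

$$\lambda\,\partial_\lambda D\ge\tfrac53(1-1/e)-1>0.$$

It follows that $D\ge0$, and hence $\partial_y(B-A)\ge0$, throughout the region $v>y_*$. Now fix $\lambda$ and decrease $y$ until $v=y_*$. At that point $y>y_*$, and Case 2 gives $B-A>0$. So $B-A>0$ at the original $y$ as well. ∎

*Proof of Theorem 3.2.* For $w<w'$, Lemma S3 with $\lambda=w'/w$ and $y=d/w$ reads

$$\Phi_w(\Phi_{w'}(d))\le\Phi_{w'}(\Phi_w(d)).$$

The map $\Psi_p$ applies the weights in decreasing order, and $\Psi_r$ applies them in increasing order. Sort the first order into the second by adjacent exchanges, each of which moves a smaller weight ahead of a larger one. All the maps are strictly increasing, so no exchange lowers the value of the composition. Thus $\Psi_p\le\Psi_r$, and (4) gives $J_p^{\min}\le J_r^{\min}$.

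For strictness, let $d$ maximise (4) for punishment. Some incentive is used because $\omega>\omega_0$, so $y_{N-1}\ge y_c$ by Theorem 3.1.

If $y_{N-1}>y_c$, begin the sorting with the last two weights. For this exchange $y=d_{N-3}/w_{N-1}$, and $e^sy\ge y_{N-1}>y_c$. The exchange is strict, so $\Psi_p(d)<\Psi_r(d)$.

If $y_{N-1}=y_c$, all earlier $y_i$ are below $y_c$, so $y_c=e^{(N-2)s}d/\min_jw_j$. In the reward recursion started from the same $d$, we have $y_i\le e^{(i-1)s}d/w_i<y_c$ for every $i$, because the last reward weight is not the smallest. Thus $\Psi_r$ has slope $e^{(N-1)s}$ near $d$. The reward objective in (4) is strictly increasing there, so its maximum exceeds its value at $d$. ∎

## 2 Detailed computations: large populations

Throughout this section $N$ is large. The numbers $y_c,\tau,y_*$ are continuous in $s$, and $s$ converges to a positive limit. All constants can therefore be chosen independently of $N$. In particular, $\varrho<1$ now denotes a fixed upper bound for $e^{s-\tau}$.

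### 2.1 The recursion

In (S6) we always have $\lambda_i\le2$, and for the hybrid incentive $|\lambda_i-1|\le C/N$. Choose a fixed integer $k_0\ge1$ such that $\lambda_i>e^{-s}$ for all $i<N-k_0$. For punishment and hybrid incentives we take $k_0=1$. Then

$$y_i\ge y_c\ \text{ and }\ i<N-k_0\quad\Longrightarrow\quad y_{i+1}>y_c. \tag{S7}$$

Fix $M\ge y_*$ with $2\phi(M)\le M$. We call the first index $m$ with $y_m\ge y_c$ the *threshold* of $d$.

**Lemma S4.** *Let $F_k(y)=\Phi_1\circ\Phi_{1/2}\circ\dots\circ\Phi_{1/k}(y/k)$. The limit $\kappa=\lim_kF_k(y_*)$ exists, and $|F_k(y)-\kappa|\le C\varrho^k$ for $y\in[y_c,M]$. Moreover, $(2+s)\mu\le\kappa\le y_*\mu$.*

*Proof.* The number $F_k(y)$ is the value of $\phi(y_{N-1})$ when the reward recursion (S6) is started from $y_{N-k}=y$, for any $N>k$.

By (S7), two sequences started in $[y_c,M]$ remain in $[y_c,\infty)$ up to index $N-k_0$. Until then, each step multiplies their distance by at most $\varrho$, since $\lambda_i<1$. At most $k_0$ applications of $\phi$ remain, each with Lipschitz constant $e^s$. So $F_k$ varies by at most $C\varrho^k$ on $[y_c,M]$.

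For $k'>k$ we have $F_{k'}(y_*)=F_k(y')$ for some $y'\le y_*$, and $y'\ge y_c$ if $k\ge k_0$. Hence $F_k(y_*)$ decreases to a limit $\kappa$, and the error bound follows.

Since $\Phi_{1/k}(y_*/k)=y_*/k$ and $\Phi_w(d)\le e^sd$, we get $\kappa\le F_k(y_*)\le y_*e^{s(k-1)}/k$ for every $k$.

For the lower bound, take the smallest $j\ge1$ with $y_{N-j}\ge y_c$ in the sequence defining $F_k(y_*)$. The output of $\Phi_{1/j}$ is at least $\phi(y_c)/j$, and each of the remaining $j-1$ maps multiplies it by $e^s$. Finally, $\phi(y_c)=1+\tau+e^{s-\tau}\ge2+s$. ∎

**Lemma S5.** *Fix $\varepsilon>0$, and suppose that $d$ has threshold $m\ge\varepsilon N$. Then:*

*(a) $y_i\le M$ for all $i$, and $d_i=e^{-s(m-1-i)}w_my_m$ for $0\le i<m$;*

*(b) $|y_i-y_*|\le C\big(\varrho^{\,i-m}+1/(N-i)\big)$ for $i\ge m$;*

*(c) $\Psi(d)=\Lambda_N\big(1+O(\varrho^{N-m})\big)+O(1)$.*

*Proof.* We have $y_1<y_c$ and $y_{i+1}\le2\phi(y_i)$, so $y_i\le M$ by induction. Before the threshold, $d_i=e^sd_{i-1}$. This proves (a).

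For $m\le i<N-k_0$, (S6) and (S7) give

$$|y_{i+1}-y_*|\le\varrho|y_i-y_*|+M|\lambda_i-1|.$$

In this range $|\lambda_i-1|\le C/(N-i)$. Iteration gives (b) up to index $N-k_0$, and for the remaining indices (b) follows from (a).

For punishment and hybrid incentives, $k_0=1$ and $|\lambda_i-1|\le C/N$ for $i\ge m$. The same iteration gives $y_{N-1}=y_*+O(\varrho^{N-m}+1/N)$. Since $\Psi(d)=\frac{N^2}{N-1}\phi(y_{N-1})$, (c) follows. For reward, $\Psi(d)=N^2F_{N-m}(y_m)$, and Lemma S4 applies. ∎

**Lemma S6.** *A maximiser $d$ of (4) has threshold $m=z_*N+O(\log N)$. For $i\ge m$, every value $t$ allowed by (5) satisfies*

$$|t-t_*|\le C\Big(\varrho^{\,i-m}+\frac1{N-i}\Big).$$

*Proof.* The threshold exists because $\omega>\omega_0$ for large $N$. An optimal schedule satisfies

$$\log\frac\omega{1-\omega}=\sum_{i=1}^{N-1}\log\frac{p_i}{q_i}. \tag{S8}$$

Every term is at least $-s$. By (S7), the terms with $m<i\le N-k_0$ are at least $\tau-s>0$. The left side is fixed, so $m\ge\varepsilon N$ for some fixed $\varepsilon>0$.

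For $m<i\le N-k_0$, the bound on $|t-t_*|$ follows from Lemma S5(b), because $T$ is Lipschitz on $[y_c,\infty)$. For the other $i\ge m$ it follows from $0\le t\le T(M)$, after enlarging $C$.

Each $\log(p_i/q_i)$ lies between the extreme values of $t-s$ used in $S_i$. So the right side of (S8) equals $-s(m-1)+x_*(N-m)+O(\log N)$. Since $z_*=x_*/(x_*+s)$, we obtain $m=z_*N+O(\log N)$. ∎

### 2.2 Asymptotic limits

*Proof of Theorem 3.3.*

(1) By Lemmas S5 and S6, a maximiser of (4) has $d=o(1)$ and $\Psi(d)=\Lambda_N+O(1)$.

(2) Take the maximiser $d$ for target $1/2$, its threshold $m$, and the deterministic schedule $t^+$ from the proof of Theorem 3.1. This schedule has $\pi_{N-1}\ge1$. Add $\log\frac\omega{1-\omega}\ge0$ to its value in $S_m$.

The new schedule has $f\ge\omega$. Also $\Delta_i=0$ for $i\ne m$, while $\Delta_m=O(N^2)$ and $V=O(N^3)$. Since $\pi_{m-1}=e^{-s(m-1)}$, identity (S3) and the formula for $\rho_{D,C}$ give

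$$\nu_{1m}+\nu_{N-1,m}\le\pi_{m-1}+\pi_m=O(e^{-sm}),\qquad \rho_{D,C}\le\pi_{m-1}=O(e^{-sm}).$$

By (S5), $E\le E^{\min}(1/2)+O(N^3e^{-sm})$. Lemma S6 turns this into (6). The remaining claims follow from the monotonicity of $E^{\min}$ in $\omega$, Theorem 3.1(4) and part 1.

(3) Only $\omega<1/2$ remains. Since $E^{\min}(\omega)\le E^{\min}(1/2)$, it suffices to prove the lower bound for schedules with $f\ge\omega$ and $\beta E\le\Lambda_N$.

For any $m\le N-k_0$, the value $d=e^{-s(m-1)}w_my_c$ has threshold $m$, because $\lambda_ie^s>1$ for $i<m$. We apply Lemma S2 with two such values.

First take $m=\lceil N/2\rceil$. Then $d=o(1)$, and (S7) gives

$$V\ge y_c\sum_{i=m}^{N-k_0}w_i\ge C^{-1}\Lambda_N\log N.$$

By (S1), $\rho_{D,C}\le(\beta W_1+d)/V=O(1/\log N)$. Hence $\rho_{C,D}\le\frac{1-\omega}\omega\rho_{D,C}=O(1/\log N)$.

Next take $m=N-k$ with $k\ge k_0$ fixed. By Lemma S5, $V=O(k\Lambda_N)$ and $\Psi(d)\ge\Lambda_N(1-C\varrho^k-o(1))$. So (S2) gives

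$$2\beta E\ge\beta W_{N-1}\ge\Lambda_N\big(1-C\varrho^k-o(1)\big).$$

Let $N\to\infty$ and then $k\to\infty$.

(4) The bounds are in Lemma S4. As $s\to0$, we have $y_*\to2$ and $\mu\sim es$. The latter holds because $e^{sk}/k\ge es$, with asymptotic equality at $k=\lceil1/s\rceil$. Thus $\kappa\sim2es$. As $s\to\infty$, eventually $\mu=1$, and $y_*=1+s+x_*+e^{-x_*}\sim s$. Thus $\kappa\sim s$. ∎

### 2.3 Threshold and phase transition

*Proof of Theorem 3.4.*

(1) This is Lemma S6 combined with Theorem 3.1(2).

(2) Use the maximiser $d$ for target $1/2$. Put $t_i=\beta\theta_i$ and $g_i=G(y_i,t_i)-\phi(y_i)\ge0$. Since $w_ip(t_i)\ge C^{-1}$ and $\rho_{D,C}\ge\rho_{C,D}$, (S5) and (6) give

$$(\nu_{1i}+\nu_{N-1,i})\,g_i\le N^Ce^{-sz_*N}. \tag{S9}$$

The expected number of visits to a state is at least the probability of reaching it. Therefore

$$\nu_{1i}\ge\Big(\sum_{j=0}^{i-1}\pi_j^{-1}\Big)^{-1}\ge\frac{e^{-si}}N,\qquad \nu_{N-1,i}\ge\Big(\sum_{j=i}^{N-1}\exp\sum_{l=j+1}^{N-1}(t_l-s)\Big)^{-1}. \tag{S10}$$

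The first bound also shows that $E\to\infty$ as $\max_it_i\to\infty$ for fixed $N$. So a cheapest deterministic schedule exists, and it satisfies (6) by Theorem 3.3(2).

For $i\le(z_*-\varepsilon)N$, (S9) and (S10) make $g_i$ exponentially small. So is $y_i$, by Lemmas S5(a) and S6. The first claim follows from $t_i\le G(y_i,t_i)=\phi(y_i)+g_i$.

For the second claim we may assume $z_*+\varepsilon<1$. Since $x_*(1-z_*)=sz_*$, we can choose a fixed $\varepsilon'>0$ with

$$(x_*+\varepsilon')(1-z_*-\varepsilon)\le sz_*-\varepsilon'.$$

The function $G(y_*,\cdot)$ has the unique minimiser $t_*$, and $G(y,t)\ge t$. By compactness there is $\alpha\in(0,1)$ such that

$$|y-y_*|\le\alpha\ \text{ and }\ G(y,t)-\phi(y)\le\alpha\quad\Longrightarrow\quad|t-t_*|\le\varepsilon'. \tag{S11}$$

We show by downward induction that $g_i\le\alpha$ for all $i\ge(z_*+\varepsilon)N$. Suppose this holds for every $l>i$, which is vacuous when $i=N-1$. Then $t_l\le\phi(M)+1$ for these $l$. By Lemma S5(b) and (S11), $t_l-s\le x_*+\varepsilon'$ for all but a bounded number of them. Hence (S10) gives

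$$\nu_{N-1,i}\ge(CN)^{-1}e^{-(x_*+\varepsilon')(N-i)},$$

with $C$ independent of $i$. Now (S9) yields $g_i\le N^Ce^{-\varepsilon'N}\le\alpha$ for large $N$, which completes the induction.

By Lemma S5(b) and (S11), $|t_i-t_*|\le\varepsilon'$ for $z_*+\varepsilon\le i/N\le1-\varepsilon$ and large $N$. Since $\varepsilon'$ can be arbitrarily small, the second claim follows.

(3) The hybrid incentive is a reward when $i/N<\eta/(1+\eta)$ and a punishment when $i/N>\eta/(1+\eta)$. The number $z_*=x_*/\sinh x_*$ decreases strictly from $1$ to $0$ as $s$ increases. It equals $\eta/(1+\eta)$ exactly when $x_*=x_\eta$, that is, when

$$s=\sinh x_\eta-x_\eta=x_\eta/\eta.$$

If $\beta<\beta_c$, Lemma S6 gives $m>\eta N/(1+\eta)$ for large $N$. Every optimal hybrid schedule is then a punishment schedule with the same cost. Hybrid weights never exceed punishment weights, so the two minima coincide.

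If $\beta>\beta_c$, the limit of $z_*$ is below $\eta/(1+\eta)$. By (5) and (S7), rewards are paid in every state with $m<i<\eta N/(1+\eta)$, and in none with $i<m$. The count follows from Lemma S6. ∎
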